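# A Short Proof of the Lower Bound for Robust Shortest Path Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the lower bound theorem behind the robust shortest path algorithm of Hansknecht, Richter and Stiller.

In the model of Bertsimas and Sim, a robust shortest path is found by solving one ordinary shortest path problem for each of many thresholds $\theta$. The theorem states that a mixed integer program, built from earlier searches, bounds the optimum at a new threshold from below. We prove it in its general form, which admits any potential that is feasible at the new threshold and any collection of valid bounds from an earlier search at a smaller threshold. After a change of variable, each of the two families of constraints is verified in one line, by omitting non-negative terms from a sum.

The new form also simplifies the evaluation of the bound. If the earlier search contributes a single bound valid for all paths, as in the unidirectional version of the theorem, then the program can be solved exactly by sorting. In this case the original knapsack relaxation is unnecessary.

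**Keywords and phrases** Shortest Paths, Robust Optimization, Lower Bounds

## 1 Introduction

We simplify the argument that allows a robust shortest path algorithm to skip searches without losing optimality.

Suppose that each arc of a network has a nominal cost and a possible deviation, and that at most $\Gamma$ arcs deviate at once. Bertsimas and Sim [2] reduce the search for a path of least worst-case cost to a family of ordinary shortest path problems, indexed by a threshold $\theta$. On a road network, solving all of them is expensive.

Hansknecht, Richter and Stiller [6] explore the thresholds by Divide and Conquer. Their main theorem, stated for a unidirectional search in [6, Theorem 5] and in general in [6, Theorem 9], turns earlier searches into a lower bound for a threshold $\theta_0$ that has not been examined yet. If the bound is large enough, the search for $\theta_0$ is never run.

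The bound is the optimum of a mixed integer program. In the original proof, the continuous variable of this program is the cost of a path whose scanned arcs are priced at one threshold and whose other arcs are priced at another. Most of that proof consists of conversions between this mixed cost and ordinary path costs. We work instead with the amount an arc *saves* when the threshold is raised. Savings are non-negative, add up over consecutive intervals, and do not depend on the potential. In these terms the constraints become two comparisons of a shortest path with one of its subsets.

### 1.1 Our contribution

- We give a short, self-contained proof of [6, Theorem 9] with no additional hypotheses (Theorem 3). The unidirectional version and the monotonicity of the bounds [6, Theorems 5, 6 and 10] follow in a few lines each.
- We show that the program is solved exactly by sorting whenever the earlier search contributes a single bound valid for all paths (Theorem 5). In the unidirectional case the result is at least as large as the relaxed knapsack bound of [6], and it can be strictly larger.

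### 1.2 Organization of this paper

Section 2 fixes the notation and recalls the reduction to ordinary shortest paths. Section 3 states and proves the lower bound theorem, and compares the proof with the original one. Section 4 treats the monotonicity and the evaluation of the bounds.

### 1.3 Related work

The reduction to a family of nominal problems is due to Bertsimas and Sim [2]. The family was made smaller by Álvarez-Miranda, Ljubić and Toth [1] and by Lee and Kwon [7]. Bounds that exclude thresholds during the computation appear in [6] and, for general binary programs, in the branch and bound algorithm of Büsing, Gersing and Koster [3] (see also [5]). Shao [9] studies bounds on intervals of thresholds for robust multiple-choice knapsack problems.

The closest work is the proof in [6, Appendix A], which is the only proof of the lower bound theorem known to us. Both the program and the idea of obtaining a feasible solution from the active scanned arcs of a path come from there. Evaluating a solution that is optimal for one parameter at another parameter is a standard device, familiar from Lagrangian methods [4]. Our part is the reformulation by savings, the shorter verification it permits, and the exact solution by sorting.

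## 2 The robust shortest path problem

Let $D=(V,A)$ be a digraph with costs and deviations $c,d:A\to\mathbb R_{\ge0}$, let $\Gamma\in\mathbb N$, and let $t$ be reachable from $s$. A *path* is a simple $(s,t)$-path, identified with its arc set. For a function $g$ on the arcs and $X\subseteq A$ we write $g(X):=\sum_{a\in X}g(a)$. The robust cost of a path $P$ is
$$c(P)+\max\{d(S): S\subseteq P,\ |S|\le\Gamma\}.$$
For a threshold $\theta\ge0$ put
$$c_\theta(a):=c(a)+\max(d(a)-\theta,0),\qquad c^{\mathrm{opt}}(\theta):=\min_P c_\theta(P).$$
Both quantities are non-increasing in $\theta$. The following classical result explains their role. We include the standard argument for a sum of largest entries (cf. [8]).

▶ **Theorem 1** (Bertsimas and Sim [2]). *The least robust cost of a path is the minimum of $\Gamma\theta+c^{\mathrm{opt}}(\theta)$ over $\theta\in\Theta:=\{0\}\cup\{d(a):a\in A\}$.*

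**Proof.** For a path $P$, a set $S\subseteq P$ with $|S|\le\Gamma$, and $\theta\ge0$ we have
$$d(S)\le\Gamma\theta+\sum_{a\in P}\max(d(a)-\theta,0).$$
If $|P|\le\Gamma$, equality holds for $S=P$ and $\theta=0$. Otherwise it holds when $S$ consists of $\Gamma$ arcs of largest deviation and $\theta$ is the next deviation on $P$ in this order. Hence the robust cost of $P$ is $\min_{\theta\in\Theta}(\Gamma\theta+c_\theta(P))$. Now minimize over $P$. ◀

A threshold $\theta_0$ may therefore be skipped as soon as $\Gamma\theta_0$ plus a lower bound on $c^{\mathrm{opt}}(\theta_0)$ reaches the robust cost of a known path.

## 3 Lower bounds from previous searches

Fix thresholds $\theta_{\min}<\theta_0$ and a finite set $T$ of thresholds at which $c^{\mathrm{opt}}$ is known. Let $M\subseteq A$, to be thought of as the arcs scanned by a search for $\theta_{\min}$. Its *active* arcs form the set
$$N:=\{a\in M: d(a)>\theta_{\min}\},$$
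which is denoted by $M_{\theta_{\min}}$ in [6]. A potential $\pi:V\to\mathbb R$ defines reduced costs $c^\pi_\theta(a):=c_\theta(a)-\pi(u)+\pi(v)$ for $a=(u,v)$. It is *feasible* for $c_\theta$ if $c_\theta^\pi\ge0$.

The outcome of the search is recorded as a collection $\mathcal B$ of subsets of $N$ and numbers $\lambda(B)$ such that
$$\lambda(B)\le c^\pi_{\theta_{\min}}(P\cap M)\qquad\text{for all } B\in\mathcal B \text{ and all paths } P\supseteq B. \tag{1}$$
The program of [6] is the following, where an empty product equals 1:
$$
\begin{aligned}
O_{\theta_0}:=\min\quad & y-\sum_{a\in N}x_a\,(\min(d(a),\theta_0)-\theta_{\min})\\
\text{s.t.}\quad & y\ge(\lambda(B)+\pi(s)-\pi(t))\prod_{b\in B}x_b &&\forall B\in\mathcal B\\
& y-\sum_{a\in N}x_a\,(\min(d(a),\theta')-\theta_{\min})\ge c^{\mathrm{opt}}(\theta') &&\forall \theta'\in T,\ \theta'>\theta_0\\
& y\ge0,\quad x\in\{0,1\}^N.
\end{aligned}\tag{2}
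$$

We state the unidirectional version first and derive it after the general one.

▶ **Theorem 2** ([6, Theorem 5]). *Let $M$ be the set of arcs whose tails were settled by a completed run of Dijkstra's algorithm from $s$ to $t$ with costs $c_{\theta_{\min}}$. Let $\pi=0$, $\mathcal B=\{\emptyset\}$ and $\lambda(\emptyset)=c^{\mathrm{opt}}(\theta_{\min})$. Then $O_{\theta_0}\le c^{\mathrm{opt}}(\theta_0)$.*

The general version is the one applied to goal-directed and bidirectional searches.

▶ **Theorem 3** ([6, Theorem 9]). *Let $M\subseteq A$ be arbitrary. If (1) holds and $\pi$ is feasible for $c_{\theta_0}$, then $O_{\theta_0}\le c^{\mathrm{opt}}(\theta_0)$.*

**Proof.** For $\sigma\le\tau$ define the *saving* of an arc by
$$\Delta_{\sigma,\tau}(a):=c_\sigma(a)-c_\tau(a)=\min(d(a),\tau)-\min(d(a),\sigma)\ \ge 0. \tag{3}$$
If $x$ is the incidence vector of $X\subseteq N$, the two sums in (2) are $\Delta_{\theta_{\min},\theta_0}(X)$ and $\Delta_{\theta_{\min},\theta'}(X)$. Use the objective value $z$ as a variable in place of $y$. Then $O_{\theta_0}$ is the least $z$ for which some $X\subseteq N$ satisfies
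$$z+\Delta_{\theta_{\min},\theta_0}(X)\ge\Lambda(X),\tag{4a}$$
$$z-\Delta_{\theta_0,\theta'}(X)\ge c^{\mathrm{opt}}(\theta')\qquad\forall\theta'\in T,\ \theta'>\theta_0,\tag{4b}$$
where $\Lambda(X)$ is the maximum of $0$ and the numbers $\lambda(B)+\pi(s)-\pi(t)$ with $B\in\mathcal B$, $B\subseteq X$.

Take a shortest path $P$ for $c_{\theta_0}$, and let $z:=c_{\theta_0}(P)$ and $X:=P\cap N$. Since savings are non-negative,
$$z-\Delta_{\theta_0,\theta'}(X)\ \ge\ z-\Delta_{\theta_0,\theta'}(P)\ =\ c_{\theta'}(P)\ \ge\ c^{\mathrm{opt}}(\theta'),$$
which is (4b).

The left side of (4a) is non-negative. Moreover, the potential telescopes along $P$, and arcs of $M\setminus N$ save nothing beyond $\theta_{\min}$. So for every $B\in\mathcal B$ with $B\subseteq X$,
$$z+\Delta_{\theta_{\min},\theta_0}(X)-\pi(s)+\pi(t)\ =\ c^\pi_{\theta_0}(P)+\Delta_{\theta_{\min},\theta_0}(P\cap M)\ \ge\ c^\pi_{\theta_{\min}}(P\cap M)\ \ge\ \lambda(B).$$
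The first inequality omits the non-negative terms $c^\pi_{\theta_0}(a)$ with $a\in P\setminus M$, and the second is (1). This gives (4a). Hence $O_{\theta_0}\le z=c^{\mathrm{opt}}(\theta_0)$. ◀

**Proof of Theorem 2.** The zero potential is feasible, so only (1) has to be checked. On a path $P$, let $v$ be the first vertex whose $c_{\theta_{\min}}$-distance from $s$ in $D$ is at least $c^{\mathrm{opt}}(\theta_{\min})$. It exists because $t$ is such a vertex. All earlier vertices are strictly closer to $s$ than $t$ is, so they were settled. The part of $P$ from $s$ to $v$ therefore lies in $M$, and it costs at least $c^{\mathrm{opt}}(\theta_{\min})$. ◀

▶ **Remark.**

1. Translated back to $(x,y)$, our feasible solution is the one that [6] assigns to the path $P$. The simplification lies in its verification. In [6] the maxima are expanded over the scanned part of the path in (19), the objective is evaluated in (20), and the expansion is used again for $\theta'$ in (22). Here the objective has the required value by choice, the expansions are replaced by the single-arc identity (3), and $\theta_{\min}$ cancels from the constraints for $\theta'$ before any path is chosen.
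2. The formula for $c_\theta$ is needed only to pass from (2) to (4). The bound defined by (4) is valid, by the same proof, for arbitrary non-negative arc costs that are non-increasing in $\theta$. One then takes for $N$ the arcs of $M$ whose cost is not constant on $[\theta_{\min},\infty)$.

## 4 Bounds for Divide and Conquer

A Divide and Conquer algorithm needs bounds for many thresholds at once. In this section we keep $\theta_{\min}$, $M$, $\pi$, $\mathcal B$, $\lambda$ and $T$ fixed and assume (1). The form (4) shows at once that the bounds are monotone.

▶ **Theorem 4** ([6, Theorems 6 and 10]). *Let $\theta_{\min}<\theta_0<\theta_1$ and let $\pi$ be feasible for $c_{\theta_0}$. Then $c^{\mathrm{opt}}(\theta_{\min})\ge O_{\theta_0}\ge O_{\theta_1}$, and $O_{\theta_1}\ge c^{\mathrm{opt}}(\theta')$ for every $\theta'\in T$ with $\theta'>\theta_1$.*

**Proof.** Theorem 3 gives $O_{\theta_0}\le c^{\mathrm{opt}}(\theta_0)\le c^{\mathrm{opt}}(\theta_{\min})$. If $(X,z)$ satisfies (4) for $\theta_0$, then $(X,\,z-\Delta_{\theta_0,\theta_1}(X))$ satisfies (4) for $\theta_1$, because savings add up over consecutive intervals. Thus $O_{\theta_1}\le O_{\theta_0}$. The last claim follows from (4b) for $\theta_1$. ◀

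We turn to the evaluation of the bound. In [6] the program of Theorem 2 is treated as a multi-dimensional knapsack problem and considered too expensive to solve. It is replaced by the *relaxed knapsack bound*, which allows fractional $x$ and keeps only one threshold from $T$. That bound is computed greedily, with a separate argument for the choice of $y$. In the form (4), an exchange argument solves the integer program itself.

Suppose that $\mathcal B=\{\emptyset\}$, so that $\Lambda(X)$ is a constant $\Lambda$. Order $N=\{a_1,\dots,a_q\}$ by non-decreasing deviation. For $0\le k\le q$ let $X_k:=\{a_1,\dots,a_k\}$ and
$$L_k:=\Lambda-\Delta_{\theta_{\min},\theta_0}(X_k),\qquad U_k:=\max_{\theta'\in T,\ \theta'>\theta_0}\bigl(c^{\mathrm{opt}}(\theta')+\Delta_{\theta_0,\theta'}(X_k)\bigr),$$
where an empty maximum is $-\infty$.

▶ **Theorem 5.** *If $\mathcal B=\{\emptyset\}$, then for every $\theta_0>\theta_{\min}$,*
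$$O_{\theta_0}=\min_{0\le k\le q}\max(L_k,U_k).\tag{5}$$
*Once $N$ has been sorted and the prefix sums of its deviations have been computed, each value $O_{\theta_0}$ can be found with $\mathcal O((|T|+1)\log(q+2))$ arithmetic operations and comparisons.*

**Proof.** Let $(X,z)$ satisfy (4). Call $a\in N$ *light* if $d(a)\le\theta_0$, and *heavy* otherwise. By (3), light arcs contribute nothing to (4b) and a non-negative amount to (4a), so we may add all of them to $X$.

Every heavy arc contributes the same amount $\theta_0-\theta_{\min}$ to (4a). Its saving $\min(d(a),\theta')-\theta_0$ in (4b) is non-decreasing in $d(a)$, for every $\theta'$. We may therefore replace the heavy arcs of $X$ by equally many heavy arcs that come first in the order. Now $X=X_k$ for some $k$, and the least feasible $z$ for this set is $\max(L_k,U_k)$. This proves (5).

For the running time, use binary search to find the number $j(\theta)$ of arcs of $N$ with $d(a)\le\theta$, for each $\theta\in T\cup\{\theta_{\min},\theta_0\}$. With $j=\min(k,j(\theta))$ we have
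$$\sum_{a\in X_k}\min(d(a),\theta)=d(X_j)+(k-j)\theta.$$
By (3), each pair $(L_k,U_k)$ then takes $\mathcal O(|T|+1)$ operations. Since $L_k$ is non-increasing and $U_k$ is non-decreasing in $k$, a binary search finds the first $k$ with $U_k\ge L_k$. The minimum in (5) is attained at this index or at its predecessor. If there is no such index, it is attained at $q$. ◀

In the setting of Theorem 2 the relaxed knapsack bound is at most (5), because it is the value of a relaxation. The inequality can be strict.

▶ **Example 6.** Join $s$ to $t$ by two parallel arcs with costs and deviations $(10,10)$ and $(0,20)$. Let $\theta_{\min}=0$, $\theta_0=10$ and $T=\{20\}$. Both arcs are scanned and active, and $c^{\mathrm{opt}}$ takes the values $20,10,0$ at the thresholds $0,10,20$. The fractional solution $y=20$, $x=(1,\tfrac12)$ shows that the relaxed knapsack bound is at most $5$. On the other hand $(L_k)=(20,10,0)$ and $(U_k)=(0,0,10)$, so (5) gives the true value $10$.

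## 5 Conclusion

Written in terms of savings, the lower bound theorem of Hansknecht, Richter and Stiller follows from two facts: savings are non-negative, and so are the reduced costs at the new threshold. The same form yields the monotonicity of the bounds and, for $\mathcal B=\{\emptyset\}$, an exact solution of the program by sorting. We have not measured how the exact bound affects query times on road networks.

## References

**1** Eduardo Álvarez-Miranda, Ivana Ljubić, and Paolo Toth. A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR*, 11(4):349–360, 2013. doi:10.1007/s10288-013-0231-6.

**2** Dimitris Bertsimas and Melvyn Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98(1):49–71, 2003. doi:10.1007/s10107-003-0396-4.

**3** Christina Büsing, Timo Gersing, and Arie M. C. A. Koster. A branch and bound algorithm for robust binary optimization with budget uncertainty. *Mathematical Programming Computation*, 15:269–326, 2023.

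**4** Hugh Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

**5** Timo Gersing. *Algorithms for Robust Combinatorial Optimization with Budgeted Uncertainty and Fair Planning of the Out-of-Hours Service for Pharmacies*. PhD thesis, RWTH Aachen University, 2024.

**6** Christoph Hansknecht, Alexander Richter, and Sebastian Stiller. Fast robust shortest path computations. In *18th Workshop on Algorithmic Approaches for Transportation Modelling, Optimization, and Systems (ATMOS 2018)*, pages 5:1–5:21, 2018. doi:10.4230/OASIcs.ATMOS.2018.5.

**7** Taehan Lee and Changhyun Kwon. A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR*, 12(4):373–378, 2014.

**8** Włodzimierz Ogryczak and Arie Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85(3):117–122, 2003.

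**9** Zi Yuan Eric Shao. Simultaneous group-envelope bounds for $\Gamma$-robust multiple-choice knapsack problems. arXiv:2608.08861, 2026.
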